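# PROPAGATION OF METRIC SUBREGULARITY ALONG THE SOLUTION SET OF A CONVEX MULTIFUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how metric subregularity of a (not necessarily closed) convex multifunction between normed spaces depends on the chosen solution. If the solution set is the positive cone of a vector lattice with continuous lattice operations, we prove that the set where subregularity fails is either the whole cone or a union of zero sets of nonzero continuous real lattice homomorphisms. When there is no such homomorphism, subregularity at one solution therefore forces a global error bound. In finite dimensions the only closed convex sets with this one-point property are affine. In every infinite dimensional normed space, sets with the property are dense among the totally bounded convex sets. We determine all proper subsets on which subregularity can fail for closed convex sets in finite dimensions, for positive cones of order continuous Banach lattices, and for obstacle sets in $W^{1,p}$ ($p<\infty$) on bounded Lipschitz domains in $\mathbb R^n$, $n\ge2$.

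**Mathematics Subject Classification.** 90C31, 90C25, 49J52, 46B42.

*Keywords and phrases.* Metric subregularity, convex multifunction, error bound, vector lattice, obstacle constraint.

## 1. INTRODUCTION

Let $X,Y$ be real normed spaces, let $b\in Y$, and let $F:X\to2^Y$ have a convex, not necessarily closed, graph. We study the generalized equation
$$b\in F(x),\tag{GE}$$
whose solution set $A:=F^{-1}(b)$ is assumed nonempty. In the terminology of [4], $F$ is metrically subregular at $a\in A$ if there are $\tau,\delta>0$ such that
$$d(x,A)\le\tau\, d(b,F(x))\qquad\forall x\in B(a,\delta),\tag{1.1}$$
where $B(a,\delta)$ is the open ball. If this inequality holds on all of $X$ for some $\tau$, then (GE) has a global error bound.

The stronger property of metric regularity does not depend on $a$. For closed convex $F$ between Banach spaces, it holds exactly when $b$ is interior to the range of $F$ (see [14]). Subregularity does depend on $a$. For example, the inequality $[-x_1]_++[-x_2]_+^2\le0$ has solution set $\mathbb R^2_+$, and its error bound fails exactly at the solutions with $x_2=0$. We call
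$$Z(F):=\{a\in A: F\text{ is not metrically subregular at }a\}$$
the *singular set* of (GE). It is relatively closed in $A$.

Error bounds have been characterized through normal cones by Lewis and Pang [8], Burke and Deng [1], Hu [7], and Zheng and Ng [15]. Our starting point is the following result of Zheng and Ng ([16], Thms. 3.2, 3.3 and 3.5), in which $N$ is the normal cone and $D^*F$ the coderivative.

**Theorem 1.1.** *For $u\in A$, consider the inclusion*
$$N(A,u)\cap B_{X^*}\subset\tau D^*F(u,b)(B_{Y^*}).\tag{1.2}$$

(i) *If (1.1) holds, then (1.2) holds for all $u\in A\cap B(a,\delta)$.*

(ii) *If $A$ is complete and (1.2) holds for all $u\in A\cap B(a,\delta)$, then (1.1) holds with $\delta/2$ in place of $\delta$.*

(iii) *If $A$ is a cone containing $0$ and (1.2) holds for $u=0$, then (GE) has a global error bound.*

By (i), subregularity at one point controls the normal cones at all nearby points. In infinite dimensions all of these may be boundary points, and their normal cones may carry information about distant parts of $A$. This suggests the following question.

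*Given $A$, which subsets of $A$ are singular sets? In particular, can subregularity at one arbitrary solution force it at all the others, whatever convex multifunction describes $A$?*

We have not found this question in the literature. The local-to-global results known to us assume one of three things: an error bound at every solution ([1] and, recently, [6], Thm. 3.3), a condition at points in special position (the apex in (iii), or a recession core [15]), or a Slater-type condition [13].

Our answer is expressed through the *walls* of $A$, which generalize the facets of a polyhedron. If $A$ is the positive cone of a vector lattice with continuous lattice operations, then $Z(F)$ is $A$ or a union of walls (Theorem 3.1). Many such cones have no wall, and for them subregularity at one point gives a global error bound. For closed convex sets in finite dimensions, the nonempty proper singular sets are exactly the upper limits of sequences of walls (Theorem 3.3). The one-point property thus fails there unless $A$ is affine. In contrast, every infinite dimensional normed space contains many closed, totally bounded sets that have it (Theorem 3.5).

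As applications, we find all proper singular sets for positive cones of order continuous Banach lattices and for Sobolev obstacle sets. The latter have the one-point property in $W^{1,p}(\Omega)$ exactly when $p\le n$, where $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain, $n\ge2$ and $p<\infty$. We also give a sharp estimate for pointwise constraints in nonatomic $L^p$ spaces, $p<\infty$. We do not classify the singular sets of arbitrary infinite dimensional convex sets.

## 2. PRELIMINARIES

Put $f(x):=d(b,F(x))$, with $d(b,\emptyset)=+\infty$. Then $f$ is convex and vanishes on $A$. Inequalities with $f$ on the right are required only where $f$ is finite. Conversely, every convex $f:X\to[0,+\infty)$ with zero set $A$ arises in this way from $F(x)=[f(x),+\infty)$ and $b=0$. We shall specify examples by giving $f$.

We say that $Z\subset A$ *occurs* if $Z=Z(F)$ for some convex multifunction with solution set $A$. We call $A$ *propagating* if every convex multifunction with solution set $A$ that is metrically subregular at some point has a global error bound.

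For a continuous affine function $\varphi$ on $X$, let $\|\varphi\|$ be the norm of its linear part. Let $\Phi(A)$ consist of those $\varphi$ with $\varphi\le0$ on $A$. Clearly
$$\varphi(x)\le\|\varphi\|\,d(x,A)\qquad\forall\varphi\in\Phi(A),\ x\in X.$$
If $d(x,A)>0$, the separation theorem gives $\varphi$ with
$$\|\varphi\|=1,\qquad\sup\nolimits_A\varphi=0,\qquad\varphi(x)=d(x,A).\tag{2.1}$$
For $a\in A$ and $\delta>0$, let
$$\Phi(a,\delta):=\Big\{\varphi\in\Phi(A):\ \sup_{A\cap B(a,\delta')}\varphi=0\ \text{ for some }\delta'\in(0,\delta)\Big\}.$$
The next lemma is a routine variant of Theorem 1.1(i) and (ii). Since the suprema need not be attained, no completeness is required.

**Lemma 2.1.** *If (1.1) holds, then*
$$\varphi\le\tau\|\varphi\|f\ \text{ on }X\qquad\forall\varphi\in\Phi(a,\delta).\tag{2.2}$$
*Conversely, (2.2) implies (1.1) with $\delta/2$ in place of $\delta$.*

*Proof.* Let $\varphi\in\Phi(a,\delta)$ with associated $\delta'$, and let $f(x)<+\infty$. Fix $t\in(0,1)$ with $\delta'+t\|x-a\|<\delta$. For $u\in A\cap B(a,\delta')$, the point $z:=(1-t)u+tx$ lies in $B(a,\delta)$, and $f(z)\le tf(x)$. Hence
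$$(1-t)\varphi(u)+t\varphi(x)=\varphi(z)\le\|\varphi\|d(z,A)\le t\tau\|\varphi\|f(x).$$
Taking the supremum over $u$ gives (2.2).

Conversely, let $x\in B(a,\delta/2)$ with $d(x,A)>0$. Take $\varphi$ as in (2.1) and $u_k\in A$ with $\|x-u_k\|\to d(x,A)$. Then
$$0\ge\varphi(u_k)\ge\varphi(x)-\|x-u_k\|\to0\quad\text{and}\quad\limsup_k\|u_k-a\|\le2\|x-a\|<\delta.$$
Thus $\varphi\in\Phi(a,\delta)$, and $d(x,A)=\varphi(x)\le\tau f(x)$. □

Call $\varphi\in\Phi(A)$ *irreducible* if $\varphi|_A\ne0$ and, whenever $\varphi=\varphi_1+\varphi_2$ with $\varphi_1,\varphi_2\in\Phi(A)$, the restriction $\varphi_1|_A$ is a multiple of $\varphi|_A$. A *wall* of $A$ is a nonempty set of the form $\{u\in A:\varphi(u)=0\}$ with $\varphi$ irreducible.

For the rest of this section, $X$ is a vector lattice with a norm satisfying
$$x\mapsto|x|\ \text{ is continuous.}\tag{L}$$
The norm need not be monotone or complete. Under (L), the operations $\wedge$ and $\vee$ are continuous, the positive cone $X_+$ is closed, and $\|\,|x|\,\|\le c_X\|x\|$ for some constant $c_X$. An *ideal* is a subspace $J$ such that $x\in J$ and $|y|\le|x|$ imply $y\in J$. A *real lattice homomorphism* is a linear functional $\omega$ with $\omega(|x|)=|\omega(x)|$ for all $x$. The following two lemmas are standard lattice arguments.

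**Lemma 2.2.** *Let $x^*\in X^*$ be positive and let $w_1\wedge w_2=0$. Then $x^*=x_1^*+x_2^*$, where $x_i^*$ is positive, $x_i^*(w_i)=0$ and $\|x_i^*\|\le c_X\|x^*\|$ for $i=1,2$.*

*Proof.* For $x\in X_+$ put $x_2^*(x):=\sup_k x^*(x\wedge kw_1)$. This function is positively homogeneous. It is additive because
$$(x+y)\wedge kw_1\le x\wedge kw_1+y\wedge kw_1\le(x+y)\wedge2kw_1.$$
So it extends to a linear functional with $0\le x_2^*\le x^*$, $x_2^*(w_2)=0$ and $x_2^*(w_1)=x^*(w_1)$. Put $x_1^*:=x^*-x_2^*$. The norm bounds follow from $|x_i^*(x)|\le x^*(|x|)$. □

**Lemma 2.3.** *The walls of $X_+$ are the sets $W_\omega:=X_+\cap\ker\omega$, where $\omega$ is a nonzero continuous real lattice homomorphism.*

*Proof.* The elements of $\Phi(X_+)$ are the functions $-x^*-c$ with $x^*\in X^*$ positive and $c\ge0$. Such a function has a zero in $X_+$ exactly when $c=0$.

If a lattice homomorphism $\omega$ is a sum of positive functionals $x_1^*$ and $x_2^*$, then $|x_1^*(x)|\le\omega(|x|)=|\omega(x)|$. So $x_1^*$ is a multiple of $\omega$, and $-\omega$ is irreducible.

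Conversely, let $\omega\in X^*$ with $-\omega$ irreducible, and let $x\in X$. Lemma 2.2, applied to $x^+$ and $x^-$, gives $t$ with $t\omega(x^+)=(1-t)\omega(x^-)=0$. Hence one of $\omega(x^\pm)$ is zero, and $\omega(|x|)=|\omega(x)|$. □

## 3. THE MAIN RESULTS

For a lattice cone, the first theorem shows that a proper singular set cannot be small: each of its points lies on a whole singular wall.

**Theorem 3.1.** *Let $X$ be a vector lattice with a norm satisfying* (L), *and suppose that $F^{-1}(b)=X_+$. Then either $Z(F)=X_+$, or $Z(F)$ is a (possibly empty) union of walls of $X_+$. If $Z(F)=\emptyset$, then (GE) has a global error bound.*

*Proof.* The last assertion follows from Theorem 1.1(i) and (iii). Suppose that the relatively open set $\mathcal R:=X_+\setminus Z(F)$ is nonempty. By Lemma 2.1, a point $a\in X_+$ is in $\mathcal R$ exactly when (2.2) holds for some $\tau,\delta>0$. Note that every element of $\Phi(a,\delta)$ is the negative of a positive linear functional.

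We first show that
$$a\in\mathcal R,\quad\lambda>0,\quad a\le\lambda a'\quad\Longrightarrow\quad a'\in\mathcal R.\tag{3.1}$$
Let (2.2) hold at $a$. By (L), there is $\delta_1>0$ such that $u\mapsto a\wedge\lambda u$ maps $B(a',\delta_1)$ into $B(a,\delta/2)$. For $\varphi\in\Phi(a',\delta_1)$ and $u\in X_+$ we have $\lambda\varphi(u)\le\varphi(a\wedge\lambda u)\le0$. Therefore $\Phi(a',\delta_1)\subset\Phi(a,\delta)$, which proves (3.1).

Next we show that
$$a_1,a_2\in\mathcal R\quad\Longrightarrow\quad a_1\wedge a_2\in\mathcal R.\tag{3.2}$$
Let (2.2) hold at $a_1$ and $a_2$ with common $\tau,\delta$. Put $a:=a_1\wedge a_2$ and $w_i:=a_i-a$, so that $w_1\wedge w_2=0$. Given $\varphi\in\Phi(a,\delta)$, Lemma 2.2 yields linear $\varphi_1,\varphi_2\in\Phi(X_+)$ with
$$\varphi=\varphi_1+\varphi_2,\qquad\varphi_i(w_i)=0,\qquad\|\varphi_i\|\le c_X\|\varphi\|.$$
For $u\in X_+$,
$$\varphi(u)\le\varphi_i(u)=\varphi_i(u+w_i)\le0\quad\text{and}\quad\|u+w_i-a_i\|=\|u-a\|.$$
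Hence $\varphi_i\in\Phi(a_i,\delta)$. It follows that $\varphi\le2c_X\tau\|\varphi\|f$, which proves (3.2).

Now let $z\in Z(F)$. We adapt the classical construction of prime ideals (cf. [10]). By (3.1), the ideal $\{x:|x|\le kz\text{ for some }k\}$ misses $\mathcal R$. By Zorn's lemma, it lies in an ideal $J$ that is maximal among the ideals missing $\mathcal R$.

The ideal $J$ is closed. Indeed, suppose that $J\ni x_k\to x$ and $|y|\le|x|$. Then $J\ni(y\wedge|x_k|)\vee(-|x_k|)\to y$, so $\operatorname{cl}(J)$ is an ideal. Also $J\ni|x_k|\to|x|$ and $\mathcal R$ is open in $X_+$, so $\operatorname{cl}(J)$ misses $\mathcal R$. Maximality gives $J=\operatorname{cl}(J)$.

We claim that
$$x^+\in J\ \text{ or }\ x^-\in J\qquad\forall x\in X.\tag{3.3}$$
If this fails for some $x$, maximality provides $a_1,a_2\in\mathcal R$, $j\in J\cap X_+$ and $k\in\mathbb N$ with $a_1\le j+kx^+$ and $a_2\le j+kx^-$. Then $0\le a_1\wedge a_2\le j$. So $a_1\wedge a_2\in J$, contradicting (3.2).

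Fix $a\in\mathcal R$ and let $x\in X$. The two sets $\{t\in\mathbb R:(x-ta)^\pm\in J\}$ are closed, and they cover $\mathbb R$ by (3.3). Neither equals $\mathbb R$, because $|t|^{-1}(x-ta)^\pm\to a\notin J$ as $t\to\mp\infty$. By connectedness they meet, so $x-ta\in J$ for some $t$. Thus $J=\ker\omega$ for some $\omega\in X^*$ with $\omega(a)=1$.

The functional $\omega$ is positive. Indeed, if $x\ge0$ and $t:=\omega(x)<0$, then $0\le|t|a\le x-ta\in J$, which is impossible. By (3.3), $\omega$ is therefore a lattice homomorphism. Since $J$ misses $\mathcal R$, we obtain $z\in W_\omega\subset Z(F)$. □

**Corollary 3.2.** *If $X$ satisfies* (L) *and has no nonzero continuous real lattice homomorphism, then $X_+$ is propagating.*

For Banach lattices this hypothesis says that $X^*$ has no atoms, a condition studied in [2]. Section 4 gives the converse of Corollary 3.2 for two classes of spaces. The converse is false in general, as we now show.

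**Remark 3.1.** Give $C[0,1]$ the lattice norm $\|x\|:=\sup_{0<r\le1}r^{-1}\int_0^r|x|$. The homomorphism $x\mapsto x(0)$ is continuous, so $X_+$ has a wall. Nevertheless $X_+$ is propagating.

Suppose that $F$ is subregular at some point. By (3.1), inequality (1.1) holds at the constant function $a=1$ for some $\tau,\delta$. Fix an integer $N>4/\delta$, a point $x\in X$ and $r\in(0,1]$. Split $[r/2,r]$ into $N$ equal intervals $I_j$, and put
$$\varphi_j(y):=-r^{-1}\int_{I_j\cap\{x<0\}}y.$$
Then $\|\varphi_j\|\le1$. Take a continuous $\zeta:[0,1]\to[0,1]$ that equals $1$ on $I_j$, vanishes on $[0,r/4]$, and has integral at most $r/N$. Then $\|\zeta\|\le4/N$ and $\varphi_j(1-\zeta)=0$, so $\varphi_j\in\Phi(1,\delta)$.

Summing (2.2) over $j$ gives $\int_{r/2}^rx^-\le N\tau rf(x)$. Summing this over $r,r/2,r/4,\dots$ gives $d(x,X_+)=\|x^-\|\le2N\tau f(x)$.

We turn to finite dimensions. For sets $W_k\subset X$, write $\limsup_kW_k:=\{a:\liminf_kd(a,W_k)=0\}$.

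**Theorem 3.3.** *Let $\dim X<\infty$ and let $A$ be closed and convex. A nonempty proper subset $Z$ of $A$ occurs if and only if $Z=\limsup_kW_k$ for some sequence of walls $W_k$ of $A$.*

*Proof.* We may assume that $X$ is Euclidean and that $0$ is in the relative interior of $A$. Put $L:=\operatorname{span}(A)$ and
$$\varphi_v:=\langle v,\cdot\rangle-1,\qquad P:=\{v\in L:\varphi_v\in\Phi(A)\},\qquad W(v):=\{u\in A:\varphi_v(u)=0\}.$$
The set $P$ is compact and convex, and $A=\{x\in L:\varphi_v(x)\le0\ \forall v\in P\}$. Each $\varphi\in\Phi(A)$ has the form
$$\varphi=s\varphi_v+\langle w,\cdot\rangle,\qquad s=-\varphi(0)\ge0,\quad v\in P,\quad w\in L^\perp.\tag{3.4}$$
It is irreducible exactly when $s>0$ and $v$ is an extreme point of $P$. So the walls are the nonempty sets $W(v)$ with $v\in\operatorname{ext}(P)$.

If $Z(F)\ne A$, then Lemma 2.1, applied to the functions $\langle w,\cdot\rangle$ with $w\in L^\perp$, gives $\tau_0>0$ with
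$$d(\cdot,L)\le\tau_0f.\tag{3.5}$$
We claim that, under (3.5), a point $a\in A$ is outside $Z(F)$ if and only if there are $M,\delta>0$ such that
$$\varphi_v\le Mf\quad\text{for all }v\in\operatorname{ext}(P)\text{ with }d(a,W(v))<\delta.\tag{3.6}$$
If $a\notin Z(F)$, then (3.6) follows from Lemma 2.1 and the boundedness of $P$. Conversely, assume (3.6) and let $\varphi\in\Phi(a,\delta)$. By compactness, $\varphi(u)=0$ for some $u\in A\cap B(a,\delta)$. In (3.4) we then have $s\le\|\varphi\|\|u\|$ and $\|w\|\le\|\varphi\|$. If $s>0$, then $v$ lies in the face of $P$ on which $\langle\cdot,u\rangle=1$. So $v$ is a convex combination of extreme points $v_i$ of $P$ with $u\in W(v_i)$. In either case
$$\varphi\le\big(M(\|a\|+\delta)+\tau_0\big)\|\varphi\|f,$$
and Lemma 2.1 proves the claim.

Suppose that $Z=Z(F)$. Take a sequence $\{z_k\}$ in $Z$ having every point of $Z$ as a cluster point. By the claim, there is $v_k\in\operatorname{ext}(P)$ such that $d(z_k,W(v_k))<1/k$ and the inequality $\varphi_{v_k}\le kf$ fails. Then $Z\subset\limsup_kW(v_k)$. The reverse inclusion holds because (3.6) fails, for all $M$ and $\delta$, at each point of this upper limit.

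Conversely, let $Z=\limsup_kW_k$ with $W_k=W(v_k)\neq\emptyset$ and $v_k\in\operatorname{ext}(P)$. Define the compact sets
$$C_k:=\{v\in P:\ \exists u\in W(v)\text{ with }\|u\|\le k\text{ and }d(u,W_k)\ge1/k\},$$
$$P_k:=\operatorname{co}\big(C_k\cup(1-\tfrac1k)P\big),\qquad Q_k:=\bigcap_{j\ge k}P_j.$$
The point $v_k$ is in neither $C_k$ nor $(1-\frac1k)P$. Being extreme, it is not in $P_k$. Since $0\in P_k$, separation gives $x_k\in L$ with $\varphi_{v_k}(x_k)>0$ and $\varphi_v(x_k)\le0$ for all $v\in P_k$. Choose $\lambda_1\ge\lambda_2\ge\dots>0$ with
$$k\lambda_{k+1}\max_{v\in P}\varphi_v(x_k)<\varphi_{v_k}(x_k)\qquad\forall k,$$
and put
$$f(x):=d(x,L)+\sup_j\lambda_j\max_{v\in Q_j}[\varphi_v(x)]_+.$$
This function is finite and convex, and it satisfies (3.5). Its zero set is $A$, because $(1-\frac1j)P\subset Q_j\subset P$.

At $x_k$ the terms with $j\le k$ vanish, so $kf(x_k)<\varphi_{v_k}(x_k)$. Hence (3.6) fails at every point of $Z$.

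Now let $a\in A\setminus Z$. Choose $\delta>0$ and $k\ge\max\{1/\delta,\|a\|+\delta\}$ such that $d(a,W_j)\ge2\delta$ for all $j\ge k$. Every $v\in P$ with $d(a,W(v))<\delta$ lies in $C_j$ for all $j\ge k$, and hence in $Q_k$. Thus (3.6) holds with $M=1/\lambda_k$. Therefore $Z(F)=Z$. □

**Corollary 3.4.** *A nonempty closed convex subset of a finite dimensional space is propagating if and only if it is affine.*

*Proof.* For an affine set, (3.5) is a global error bound. Otherwise $A$ has a relative boundary point $u$. The face $\{v\in P:\langle v,u\rangle=1\}$ is then nonempty and has an extreme point. So $A$ has a wall, and this wall occurs by Theorem 3.3. □

For example, the walls of the positive semidefinite cone are the sets $\{a\succeq0:av=0\}$ with $\|v\|=1$. They are rotations of one another, and hence depend continuously on $v$. So the proper singular sets of this cone are exactly the sets $\{a\succeq0:\ker a\cap S\ne\emptyset\}$, where $S$ is a closed subset of the unit sphere.

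The next theorem shows that Corollary 3.4 characterizes finite dimensional spaces.

**Theorem 3.5.** *Let $X$ be any infinite dimensional normed space, let $K\subset X$ be nonempty, convex and totally bounded, and let $\varepsilon>0$. Then there are a closed, totally bounded, infinite dimensional convex set $A$ within Hausdorff distance $\varepsilon$ of $K$, and a constant $c$, with the following property. If $F^{-1}(b)=A$ and (1.1) holds for some $a\in A$ and $\delta\in(0,1]$, then*
$$d(x,A)\le c\,\delta^{-1-\varepsilon}\,\tau\,d(b,F(x))\qquad\forall x\in X.\tag{3.7}$$
*In particular $A$ is propagating. It is compact if $X$ is complete.*

*Proof.* The set $A$ will be modelled on the probability measures on the Cantor set. Let $\sigma,\pi$ denote finite strings of signs $\pm1$, including the empty string. Write $|\sigma|$ for the length of $\sigma$, $\sigma|k$ for its first $k$ entries, and $\sigma+$, $\sigma-$ for its two one-step extensions. Put $\eta:=\varepsilon/4$, and fix $r\in(0,1/2]$ with $r^\varepsilon\le1/2$.

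Choose $m$ and points $p_\sigma\in K$, $|\sigma|=m$, forming an $\varepsilon/2$-net of $K$. A closed complement of their span contains a normalized basic sequence, by Mazur's construction ([9], Thm. 1.a.5), which does not use completeness. Index this sequence by all strings. By the Hahn–Banach theorem, we obtain unit vectors $e_\sigma$ and biorthogonal functionals $e_\sigma^*\in X^*$ that vanish at all the points $p_\pi$ and satisfy $M:=\sup_\sigma\|e_\sigma^*\|<\infty$. Define
$$v_\pi:=p_{\pi|m}+\eta\sum_{k=0}^{|\pi|-1}r^k\pi_{k+1}e_{\pi|k}\quad(|\pi|\ge m),\qquad A:=\operatorname{cl}\operatorname{co}\{v_\pi:|\pi|\ge m\}.$$
For $|\sigma|\ge m$, let $V_\sigma$ be the set of points $v_\pi$ such that $\pi$ properly extends $\sigma$. Then
$$v_{\sigma\pm}=v_\sigma\pm\eta r^{|\sigma|}e_\sigma,\qquad\|v_\sigma-p_{\sigma|m}\|\le2\eta,\qquad\|v-v_\sigma\|\le2\eta r^{|\sigma|}\quad\forall v\in V_\sigma.$$
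Hence $A$ is infinite dimensional, totally bounded and within Hausdorff distance $\varepsilon$ of $K$. Moreover,
$$A=\operatorname{cl}\operatorname{co}\bigcup_{|\sigma|=n}V_\sigma\qquad\forall n\ge m.\tag{3.8}$$

Define continuous affine functions by $\psi_\emptyset:=1$ and
$$\psi_{\sigma\pm}:=\tfrac12\big(\psi_\sigma\pm\eta^{-1}r^{-|\sigma|}e_\sigma^*\big).$$
By induction, $\|\psi_{\sigma\pm}\|\le M\eta^{-1}r^{-|\sigma|}$. Also by induction, for $|\pi|\ge\max\{m,|\sigma|\}$, the value $\psi_\sigma(v_\pi)$ is $1$ if $\pi$ begins with $\sigma$ and is $0$ otherwise.

Suppose that (1.1) holds, and let $n$ be the least integer $n\ge m$ with $5\eta r^n<\delta$. Then $r^{-n}\le\delta^{-1}\max\{r^{-m},5\eta/r\}$.

Let $d(x,A)>0$ and take $\varphi$ as in (2.1). For $|\sigma|=n$ put $c_\sigma:=-\sup_{V_\sigma}\varphi$. Then $0\le c_\sigma\le D:=\operatorname{diam}(A)$. Set
$$\varphi_\pm:=-\sum_{|\sigma|=n}c_\sigma\psi_{\sigma\pm},\qquad\varphi_0:=\varphi-\varphi_+-\varphi_-.$$
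On $V_\sigma$ we have $\varphi_0=\varphi+c_\sigma$ and $\varphi_\pm\le0$, while $\varphi_\pm(v_{\sigma\mp})=0$. Thus each of the three functions has supremum $0$ on every $V_\sigma$ with $|\sigma|=n$. By (3.8), all three belong to $\Phi(A)$.

Again by (3.8), there is a convex combination $\sum_{|\sigma|=n}\lambda_\sigma a_\sigma$, with $a_\sigma\in\operatorname{co}(V_\sigma)$, at distance less than $\eta r^n$ from $a$. Each $V_\sigma$ has diameter at most $4\eta r^n$. So for every choice of points $u_\sigma\in V_\sigma$,
$$\sum_{|\sigma|=n}\lambda_\sigma u_\sigma\in A\cap B(a,5\eta r^n).$$
Consequently $\varphi_0,\varphi_+,\varphi_-\in\Phi(a,\delta)$. Lemma 2.1 now gives
$$d(x,A)=\varphi(x)\le\tau\big(\|\varphi_0\|+\|\varphi_+\|+\|\varphi_-\|\big)f(x)\le\tau\big(1+4DM\eta^{-1}2^nr^{-n}\big)f(x).$$
Since $2^n\le r^{-n\varepsilon}$, (3.7) follows. □

**Remark 3.2.** The factor $\delta^{-1-\varepsilon}$ cannot be replaced by $o(\delta^{-1})$ for any closed bounded convex set $A$ with more than one point. To see this, fix $a,u\in A$ and $s>1$ with $x_0:=a+s(u-a)\notin A$. Let $f_\delta$ be the pointwise supremum of $\delta\,d(\cdot,A)$ and all $\varphi\in\Phi(a,2\delta)$ with $\|\varphi\|\le1$. Its zero set is $A$, and by Lemma 2.1 it satisfies (1.1) with $\tau=1$. Each of these $\varphi$ has $\varphi(a)\ge-2\delta$, so
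$$\varphi(x_0)=s\varphi(u)-(s-1)\varphi(a)\le2(s-1)\delta.$$
Hence $f_\delta(x_0)=O(\delta)$, while $d(x_0,A)>0$ is fixed.

## 4. APPLICATION TO POSITIVITY AND OBSTACLE CONSTRAINTS

Let $X$ be a Banach lattice with order continuous norm, such as $c_0$ or $L^p(\mu)$ with $1\le p<\infty$. In such a space every closed ideal is a projection band, and every order bounded disjoint sequence converges to $0$ in norm ([12], Sect. 2.4). Therefore the walls of $X_+$ correspond to the atoms of $X$. For each wall $W_\omega$ there is an atom $e_\omega>0$ such that $x\mapsto\omega(x)e_\omega$ is a band projection. Every atom is a multiple of some $e_\omega$, and distinct walls have disjoint atoms.

**Proposition 4.1.** *Let $X$ be a Banach lattice with order continuous norm. A proper subset of $X_+$ occurs if and only if it is a finite (possibly empty) union of walls. In particular, $X_+$ is propagating if and only if $X$ has no atoms.*

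*Proof.* Suppose that $Z(F)\ne X_+$. Take $a\in X_+\setminus Z(F)$ and $\delta>0$ with $B(a,\delta)\cap Z(F)=\emptyset$. By Theorem 3.1, $Z(F)$ is a union of walls $W_\omega$. For each of them $a-\omega(a)e_\omega\in W_\omega$, so $\|\omega(a)e_\omega\|\ge\delta$. The vectors $\omega(a)e_\omega$ are disjoint and lie in $[0,a]$. Hence there are only finitely many.

Conversely, let $W_{\omega_1},\dots,W_{\omega_m}$ be distinct walls. Put
$$\Pi x:=x-\sum_i\omega_i(x)e_{\omega_i},\qquad f(x):=\|(\Pi x)^-\|+\sum_i[-\omega_i(x)]_+^2.$$
Then $f$ is convex with zero set $X_+$. Let $a\in X_+$. If $\omega_i(a)>0$ for all $i$, then $f(x)=\|x^-\|=d(x,X_+)$ near $a$. If $\omega_i(a)=0$ for some $i$, then $x_t:=a-te_{\omega_i}$ satisfies $f(x_t)=t^2$ and $d(x_t,X_+)=t\|e_{\omega_i}\|$ for $t>0$. So the singular set is $\bigcup_iW_{\omega_i}$.

The last assertion follows from this and Corollary 3.2. □

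Sobolev norms are not monotone, but $W^{1,p}(\Omega)$ satisfies (L) for bounded Lipschitz $\Omega$ and $1\le p<\infty$ (see [11]).

**Proposition 4.2.** *Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain, and let $1\le p<\infty$. Let $X=W^{1,p}(\Omega)$, $\psi\in X$ and $A=\{x\in X:x\ge\psi\}$.*

(i) *If $p\le n$, then $A$ is propagating.*

(ii) *If $p>n$, the proper subsets of $A$ that occur are exactly the sets*
$$Z_S:=\{a\in A:a(s)=\psi(s)\text{ for some }s\in S\},\qquad S\subset\overline\Omega\text{ closed}.$$

*Proof.* By translation we may assume that $\psi=0$. Let $\omega$ be a continuous real lattice homomorphism on $X$. On the dense sublattice of Lipschitz functions, $|\omega(x)|\le\omega(1)\|x\|_\infty$. So this restriction extends to a lattice homomorphism on $C(\overline\Omega)$. It is therefore of the form $x\mapsto c\,x(s)$ with $c\ge0$ and $s\in\overline\Omega$.

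(i) The Lipschitz functions
$$\zeta_k(y):=\min\big\{1,\ k^{-1}[-\log|y-s|]_+\big\}$$
satisfy $\zeta_k(s)=1$, $\zeta_k\to0$ in $L^n(\Omega)$ and $\int|\nabla\zeta_k|^n=O(k^{1-n})$. Hence $\zeta_k\to0$ in $X$. It follows that $c=0$, so $\omega=0$, and Corollary 3.2 applies.

(ii) Now $X$ embeds continuously in $C(\overline\Omega)$, so the walls are the sets $W_s:=\{a\in X_+:a(s)=0\}$, $s\in\overline\Omega$. If $Z(F)\ne X_+$, Theorem 3.1 gives $Z(F)=Z_S$ with $S:=\{s:W_s\subset Z(F)\}$. This set $S$ is closed. Indeed, if $S\ni s_k\to s$ and $a\in W_s$, then $W_{s_k}\ni(a-a(s_k))^+\to a$ in $X$, so $a\in Z(F)$.

Conversely, the empty set occurs for $f=d(\cdot,X_+)$. Let $S$ be nonempty and closed, and put
$$w:=d(\cdot,S),\qquad f(x):=d(wx,X_+)+d(x,X_+)^2.$$
Multiplication by a Lipschitz function is a bounded operator on $X$. The function $f$ is convex with zero set $X_+$.

Let $a\in X_+\setminus Z_S$. There is $\eta>0$ such that all $x$ near $a$ are nonnegative on $\{w\le\eta\}$. Put $\tilde w:=\max\{w,\eta\}$. For such $x$ and any $y\in X_+$, we have
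$$u:=\frac{y+(\tilde w-w)x}{\tilde w}\in X_+\qquad\text{and}\qquad x-u=\frac{wx-y}{\tilde w}.$$
As $1/\tilde w$ is Lipschitz, $d(x,X_+)\le\tau\,d(wx,X_+)$ with $\tau$ independent of $x$. So $a\notin Z(F)$.

Now let $a\in W_s$ with $s\in S$, and suppose that $a\notin Z(F)$. Lemma 2.1 gives $M$ with $-x(s)\le Mf(x)$ for all $x$. Replacing $x$ by $tx$ and letting $t\to0^+$ yields $-x(s)\le M\|wx\|$. Take $x=-[1-|\cdot-s|/r]_+$. Then $-x(s)=1$, while $wx$ vanishes outside the ball of radius $r$ about $s$ and satisfies $|wx|\le r$ and $|\nabla(wx)|\le2$. Letting $r\to0^+$ gives a contradiction. Hence $Z(F)=Z_S$. □

Thus, in dimension at least two, a convex description of an obstacle set in $H^1(\Omega)$ either has a global error bound or has a local error bound at no feasible point.

## 5. APPLICATION TO POINTWISE CONSTRAINTS IN LEBESGUE SPACES

Let $(T,\mu)$ be a $\sigma$-finite nonatomic measure space, let $E$ be a Banach space, and let $X=L^p(\mu;E)$ with $1\le p<\infty$. A set $A\subset X$ is *decomposable* if $\chi_Gu+\chi_{T\setminus G}v\in A$ for all $u,v\in A$ and all measurable $G$. Every set of the form $\{u:u(t)\in K(t)\text{ a.e.}\}$ is decomposable.

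In this setting no order structure is needed, and the constant is explicit. The estimate below has the form of Robinson's [13], with an arbitrary point of subregularity in place of a Slater point. Splicing functions on sets of small measure is a familiar device, and Giner [5] showed that local minimizers of integral functionals on decomposable sets are global. Here $F$ has no pointwise structure, and only its solution set is assumed decomposable.

**Theorem 5.1.** *Suppose that $A=F^{-1}(b)$ is decomposable and that (1.1) holds. Put $R:=\sup_{u\in A}\|u-a\|\in[0,+\infty]$. Then*
$$d(x,A)\le\tau\max\Big\{1,\frac{\min\{R,\,2\|x-a\|\}}{\delta}\Big\}\,d(b,F(x))\qquad\forall x\in X.\tag{5.1}$$
*In particular $Z(F)=\emptyset$, and every nonempty bounded decomposable convex set is propagating.*

*Proof.* Let $f(x)<+\infty$ and $\alpha:=d(x,A)>0$, and put $\rho:=\min\{R,2\|x-a\|\}$. Fix $\lambda\in(0,1)$ with $\lambda\rho<\delta$. Then fix $t\in(0,1)$ with $\lambda\rho+t\|x-a\|<\delta$.

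Take $u_k\in A$ with $\|x-u_k\|\to\alpha$, so that $\limsup_k\|u_k-a\|\le\rho$. By Lyapunov's theorem, the range of a nonatomic $\mathbb R^2$-valued measure is convex ([3], Chap. IX). Hence there are measurable sets $G_k$ with
$$\|\chi_{G_k}(x-u_k)\|=\lambda\|x-u_k\|\quad\text{and}\quad\|\chi_{G_k}(u_k-a)\|=\lambda\|u_k-a\|.$$
Put $w_k:=\chi_{G_k}u_k+\chi_{T\setminus G_k}a\in A$ and $z_k:=(1-t)w_k+tx$. For large $k$ we have $z_k\in B(a,\delta)$, and therefore
$$d(z_k,A)\le\tau f(z_k)\le t\tau f(x).\tag{5.2}$$

Let $v\in A$. Since $\chi_{G_k}v+\chi_{T\setminus G_k}u_k\in A$,
$$\alpha^p\le\|\chi_{G_k}(x-v)\|^p+(1-\lambda^p)\|x-u_k\|^p.$$
On $G_k$ we have $z_k-v=(x-v)-(1-t)(x-u_k)$. It follows that
$$d(z_k,A)\ge\big[\alpha^p-(1-\lambda^p)\|x-u_k\|^p\big]_+^{1/p}-(1-t)\lambda\|x-u_k\|.$$
The right side tends to $t\lambda\alpha$. Together with (5.2), this gives $\lambda\alpha\le\tau f(x)$. Taking the supremum over the admissible $\lambda$ proves (5.1). □

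**Remark 5.1.** Equality can hold in (5.1) for every $\delta\in(0,1)$. Take $X=L^p[0,1]$, $A=\{u:|u|\le1\text{ a.e.}\}$ and $a=0$, so that $R=1$. Let
$$f(x):=\sup\big\{\|\chi_G[|x|-1]_+\|:\ \mu(G)\le\delta^p\big\}.$$
This function is convex with zero set $A$. If $\|x\|<\delta$, Chebyshev's inequality gives $\mu\{|x|>1\}<\delta^p$, so $f(x)=d(x,A)$. Thus (1.1) holds with $\tau=1$. At the constant function $x=2$ we have $d(x,A)=1$ and $f(x)=\delta$.
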